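# A Short Proof that Monadic Datalog Captures the Unary MSO Queries over Finite Ordered Trees

Claude

*Autonomous unpublished manuscript*

Gottlob and Koch showed that monadic datalog and monadic second-order logic (MSO) define the same unary queries over finite ordered labeled trees, ranked or unranked, in the signatures used in their paper. The known proofs first turn a formula into a finite-state description, by means of logical types or tree automata, and then simulate that description in datalog. We give a self-contained, effective proof with no such intermediate formalism. One program, given by three rule schemata, solves constraints that involve only adjacent nodes. Its rules are themselves constraints of this kind, so the program also serves to eliminate negation from MSO. The whole argument needs only one induction over the tree, which covers the ranked and the unranked case at once.

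## 1. INTRODUCTION

Selecting nodes from a document tree is the basic operation of Web information extraction and of many XML query languages. MSO is the usual measure of which selections a language should be able to make. The main theorem of [Gottlob and Koch 2004] (Theorem 4.4 there, with its converse) states that monadic datalog meets this measure exactly. The translation from datalog to MSO takes a few lines. The work lies in the other direction, where arbitrarily nested negations and set quantifiers have to be replaced by Horn rules.

Earlier proofs of that direction fall into two groups. The first uses *types*. Gottlob and Koch compute the MSO types of subtrees bottom-up and those of their complements top-down, relying on a composition theorem obtained from Ehrenfeucht–Fraïssé games. The method was extended to bounded treewidth in [Gottlob et al. 2010].

The second group uses *automata*. Gottlob and Koch also simulate the query automata of [Neven and Schwentick 2002]. A shorter route starts from the translation of MSO into ordinary tree automata [Thatcher and Wright 1968; Doner 1970] and evaluates the automaton in one upward and one downward pass. Variants appear in [Frick et al. 2003; Koch 2003; Foustoucos and Kalantzi 2009]; see also the survey [Libkin 2006]. This is the simplest earlier proof we know of, and the closest to ours. Written out in full, it needs automata for the atomic formulae, constructions for product, projection and determinization, and a program for each of the two passes.

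In all these proofs, datalog enters only after the quantifiers have been dealt with. We let datalog deal with them. Call a formula *local* if it only constrains single nodes and pairs of adjacent nodes. The proof has three steps.

—A datalog program can compute the values that the solutions of a local formula take at each node (Lemma 4.2).

—Hence a local formula has no solution iff this program has a model in which its output predicates are empty. That condition is again local. Existentially quantified local formulae are therefore closed under negation (Lemma 4.3), and so they exhaust MSO (Lemma 4.4).

—One more application of the first step gives the program for a given unary query.

The ingredients have precedents. Local formulae are a form of tiling system [Thomas 1991]. The program of the first step performs the familiar propagation of constraints along a tree [Yannakakis 1981; Freuder 1982], with one message per edge and direction as in [Pearl 1988]. Certifying failure by sets that are closed under rules is the idea of [Vardi 1989] for two-way automata. It also underlies the easy direction of the theorem, which [Frochaux et al. 2014] use to build an automaton for the trees that a program rejects. What is new, to our knowledge, is the observation that the evaluation program, together with the easy direction, makes a prior analysis of MSO unnecessary.

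Section 2 fixes notation, and Section 3 introduces local formulae and programs. Section 4 proves the theorem and compares the proof with the automata-based one. Section 5 concludes. None of the proofs depends on a cited result.

## 2. PRELIMINARIES

Trees are finite, nonempty and ordered, and each node has one label from a finite alphabet $\Sigma$. In a *ranked* tree, every label has a rank of at most $K$, which is the number of children of each node with that label. In an *unranked* tree, the number of children is unrestricted. Following Gottlob and Koch, we view a tree as a structure on its node set dom, with the respective signature

$$\tau_{rk}=\{\text{root},\ \text{leaf},\ (\text{label}_a)_{a\in\Sigma},\ (\text{child}_k)_{1\le k\le K}\},$$

$$\tau_{ur}=\{\text{root},\ \text{leaf},\ \text{lastsibling},\ (\text{label}_a)_{a\in\Sigma},\ \text{firstchild},\ \text{nextsibling}\}.$$

The atoms $\text{child}_k(v,w)$, $\text{firstchild}(v,w)$ and $\text{nextsibling}(v,w)$ say that $w$ is the $k$-th child, the first child and the immediate right sibling of $v$, respectively. The other predicates are unary. "lastsibling" holds for rightmost children, and not for the root. From now on, $\tau$ is either signature.

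A *direction* is a binary predicate $R$ of $\tau$ or its inverse $R^{-1}$, where $R^{-1}(x,y)$ stands for $R(y,x)$ and $(R^{-1})^{-1}=R$. Let $D$ be the set of directions. If $d(v,w)$ holds, $w$ is the *$d$-neighbor* of $v$. A node has at most one $d$-neighbor for each $d$. We extend $\tau$ to $\tau^+$ by unary predicates $\text{has}_d$, true of the nodes that have one.

By an *edge* we mean a true binary atom of $\tau$, with its orientation ignored. The edges form an undirected tree on dom. Indeed, the first argument of such an atom precedes the second in preorder, and each node except the root is the second argument of exactly one of them.

If $v$ has a $d$-neighbor $w$, the *branch* $(v,d)$ consists of the edge $vw$ and all nodes and edges on the $w$-side of that edge. Otherwise the branch is empty. The node $v$ itself does not belong to the branch. Since the edges form a tree, we have the following decompositions.

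PROPOSITION 2.1. *Let $v$ be a node.*

*(a) The tree is the disjoint union of the node $v$ and the branches $(v,d)$, $d\in D$.*

*(b) If $w$ is the $d$-neighbor of $v$, the branch $(v,d)$ is the disjoint union of the edge $vw$, the node $w$, and the branches $(w,e)$, $e\ne d^{-1}$.*

MSO formulae are built from the atoms of $\tau$, equalities $x=y$ and membership atoms $X(x)$, using $\wedge$, $\neg$, and existential quantifiers over nodes and over sets of nodes. All other notation is an abbreviation. A formula $\varphi(x)$ whose only free variable is $x$ defines the *unary query* that maps a tree $t$ to $\{v\mid t\models\varphi(v)\}$. Equivalence always means equivalence over trees.

## 3. MONADIC DATALOG AND LOCAL FORMULAE

### 3.1 Syntax and Semantics

A *monadic datalog program* over $\tau$ is a finite set of rules $P(x)\leftarrow b_1,\dots,b_n$. Each $b_i$ is an atom without constants, over $\tau$ or over additional unary predicates, which are called *intensional*. The predicate $P$ is intensional, and $x$ must occur in the body.

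We regard the intensional predicates $\bar P$ of a program $\mathcal P$ as set variables. Let $\mathit{Rules}_{\mathcal P}$ be the conjunction of the rules, each read as a universally quantified implication. A *model* of $\mathcal P$ on a given tree is a value for $\bar P$ that satisfies $\mathit{Rules}_{\mathcal P}$.

Start with empty sets, and keep adding the heads of rule instances whose bodies are true. This process stops in a model, whose atoms we call *derived*. Since intensional atoms occur only positively in bodies, a true body stays true, and each added atom belongs to every model. Thus:

**(M1)** The derived atoms form a model that is contained in every model.

**(M2)** An atom is derived iff it is the head of a rule instance whose body is true in this least model.

With a distinguished intensional predicate $Q$, the program defines the unary query $\{v\mid Q(v)\text{ is derived}\}$.

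### 3.2 Locality

DEFINITION 3.1. A *test* is a Boolean combination of unary atoms, whose predicates are set variables or belong to $\tau^+$. The constants true and false are allowed. A *local formula* is a finite conjunction of constraints

$$\forall x\ \alpha(x)\qquad\text{and}\qquad\forall x\,\forall y\,\big(d(x,y)\to\beta(x,y)\big),$$

where $d\in D$ and $\alpha,\beta$ are tests in the node variables shown. If $\lambda$ is local and $\bar Y$ is a possibly empty tuple of set variables, then $\exists\bar Y\lambda$ is *existential local*. □

EXAMPLE 3.2. The statements $X\subseteq Y$, $X=\emptyset$ and $X\cap Y=\emptyset$ are local. So is the conjunction $\lambda(Y)$ of

$$\begin{aligned}
&\forall x\,\big(\text{root}(x)\vee\text{leaf}(x)\to Y(x)\big),\\
&\forall x\,\forall y\,\big(\text{firstchild}(x,y)\to(Y(x)\leftrightarrow\neg Y(y))\big),\\
&\forall x\,\forall y\,\big(\text{nextsibling}(x,y)\to(Y(x)\leftrightarrow Y(y))\big).
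\end{aligned}$$

The sentence $\exists Y\lambda$ says that all leaves of an unranked tree are at even depth. □

DEFINITION 3.3. A *local program* with *parameters* $\bar X$ is a finite set of rules

$$P(x)\leftarrow\alpha(x),\,P_1(x),\dots,P_n(x)\qquad\text{or}\qquad P(x)\leftarrow d(x,y),\,\beta(x,y),\,P_1(y),\dots,P_n(y).$$

Here $n\ge0$, the predicates $P,P_i$ are intensional and distinct from the parameters, and $\alpha,\beta$ are tests whose set variables are among $\bar X$. □

The values of the parameters are given along with the tree. Tests do not mention intensional predicates, so the semantics above applies, including (M1) and (M2). The purpose of the definition is the following fact:

**(L)** If $\mathcal P$ is a local program, then $\mathit{Rules}_{\mathcal P}$ is a local formula.

Indeed, the two kinds of rules are constraints of the two kinds in Definition 3.1.

Tests over $\tau^+$ are only a convenience, because the signatures are redundant enough to express complements (cf. footnote 6 of [Gottlob and Koch 2004]).

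PROPOSITION 3.4. *A query defined by a local program without parameters is also defined by a monadic datalog program over $\tau$.*

PROOF. The predicates in each row below partition dom.

| Signature | Partition |
|---|---|
| both | all $\text{label}_a$ |
| both | root and all $\text{has}_{R^{-1}}$, for binary $R\in\tau$ |
| $\tau_{ur}$ | leaf, $\text{has}_{\text{firstchild}}$ |
| $\tau_{ur}$ | root, lastsibling, $\text{has}_{\text{nextsibling}}$ |
| $\tau_{rk}$ | leaf and all $\text{label}_a$ with $a$ of positive rank |
| $\tau_{rk}$, for each $k$ | $\text{has}_{\text{child}_k}$ and all $\text{label}_a$ with $a$ of rank less than $k$ |

Every unary predicate of $\tau^+$ occurs in some row, so its complement is the union of the other predicates in that row. Hence every test without set variables is equivalent to a disjunction of conjunctions of positive atoms.

In each rule, conjoin the valid formula $\bigvee_a\text{label}_a(x)$ to the test, so that $x$ will occur in the body. Bring the test into the form just described, and replace the rule by one rule per disjunct. Then define each $\text{has}_d$ by the rule $\text{has}_d(x)\leftarrow d(x,y)$. An intensional predicate $P$ that is left without rules may be given the idle rule $P(x)\leftarrow P(x)$. □

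## 4. EXPRESSIVENESS OF MONADIC DATALOG ON TREES

THEOREM 4.1 [GOTTLOB AND KOCH 2004]. *A unary query on finite trees over $\tau_{rk}$ (resp., $\tau_{ur}$) is definable in MSO iff it is definable in monadic datalog over the same signature. Both translations are effective.*

We prove the theorem after three lemmas. The first is the only one that reasons about the shape of the tree.

### 4.1 Solving Local Formulae

Let $\lambda(\bar X,\bar Y)$ be local, with $\bar Y=(Y_1,\dots,Y_m)$. We call the elements of $C=\{0,1\}^m$ *colors*. A value for $\bar Y$ is the same as a coloring $\text{dom}\to C$, where the $j$-th bit of a node's color tells whether the node is in $Y_j$. Given a tree and values for $\bar X$, a *solution* is a coloring that satisfies $\lambda$.

LEMMA 4.2. *From a local formula $\lambda(\bar X,\bar Y)$ one can construct a local program with parameters $\bar X$ and with predicates $\mathit{Sol}_c$, $c\in C$, such that on every tree and for all values of $\bar X$,*

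$$\mathit{Sol}_c(v)\text{ is derived}\iff\text{some solution gives }v\text{ the color }c.$$

PROOF. A constraint for $R^{-1}$ is a constraint for $R$ with $x$ and $y$ exchanged. By merging constraints, we may therefore write

$$\lambda\;=\;\forall x\,\alpha(x)\ \wedge\ \bigwedge_{R}\forall x\,\forall y\,\big(R(x,y)\to\beta_R(x,y)\big),$$

where $R$ ranges over the binary predicates of $\tau$. Put $\beta_{R^{-1}}(x,y):=\beta_R(y,x)$. For colors $c,c'$, obtain $\alpha^c(x)$ and $\beta_d^{c,c'}(x,y)$ by substituting the truth value $c_j$ for $Y_j(x)$ and $c'_j$ for $Y_j(y)$. These tests no longer mention $\bar Y$.

The program consists of the following rules, for all $d\in D$ and $c,c'\in C$.

$$\mathit{Ext}_{d,c}(x)\leftarrow\neg\text{has}_d(x).\tag{1}$$

$$\mathit{Ext}_{d,c}(x)\leftarrow d(x,y),\ \ \beta_d^{c,c'}(x,y)\wedge\alpha^{c'}(y),\ \bigwedge_{e\ne d^{-1}}\mathit{Ext}_{e,c'}(y).\tag{2}$$

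$$\mathit{Sol}_c(x)\leftarrow\alpha^c(x),\ \bigwedge_{e\in D}\mathit{Ext}_{e,c}(x).\tag{3}$$

Fix a tree and values for $\bar X$. Call a node $v$ of color $c$ *good* if $\alpha^c(v)$ holds. If its $d$-neighbor $w$ has color $c'$, call the edge $vw$ *good* if $\beta_d^{c,c'}(v,w)$ holds. This does not depend on the end from which the edge is viewed. A coloring is a solution iff all nodes and edges are good.

Say that $c$ *extends into* $(v,d)$ if, with $v$ colored $c$, the nodes of that branch can be colored so that all nodes and edges of the branch are good. Distinct branches at a node are disjoint and are attached only at that node. Once its color is fixed, they can therefore be colored independently. We claim that

$$\mathit{Ext}_{d,c}(v)\text{ is derived}\iff c\text{ extends into }(v,d),$$

and prove this by induction on the size of the branch.

If the branch is empty, both sides are true, the left one by rule (1). Otherwise, let $w$ be the $d$-neighbor of $v$. By Proposition 2.1(b) and independence, $c$ extends into $(v,d)$ iff there is a color $c'$ for $w$ such that the edge $vw$ is good, the node $w$ is good, and $c'$ extends into $(w,e)$ for every $e\ne d^{-1}$. These branches are smaller than $(v,d)$. By the induction hypothesis, the condition says that for some $c'$, the body of rule (2) holds in the least model for $x=v$, $y=w$. Rule (1) does not apply, and $w$ is the only possible value of $y$. The claim follows by (M2).

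Finally, by Proposition 2.1(a) and independence, some solution gives $v$ the color $c$ iff $\alpha^c(v)$ holds and $c$ extends into every branch at $v$. By the claim, this is the body of rule (3), and (M2) completes the proof. □

### 4.2 From MSO to Monadic Datalog

LEMMA 4.3. *The negation of an existential local formula with free variables $\bar X$ is equivalent to an existential local formula with free variables among $\bar X$.*

PROOF. Given $\exists\bar Y\lambda(\bar X,\bar Y)$, let $\mathcal P$ be the program of Lemma 4.2 and $\bar P$ its intensional predicates. As trees are nonempty, $\lambda$ has no solution iff all $\mathit{Sol}_c$ are empty in the least model of $\mathcal P$. By (M1), this holds iff they are all empty in *some* model. Thus

$$\neg\exists\bar Y\lambda\quad\equiv\quad\exists\bar P\,\Big(\mathit{Rules}_{\mathcal P}\wedge\bigwedge_{c\in C}\forall x\,\neg\mathit{Sol}_c(x)\Big).$$

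The right-hand side is existential local by (L). □

LEMMA 4.4. *Every MSO formula $\psi(\bar X)$ without free node variables is equivalent to an existential local formula with free variables among $\bar X$.*

PROOF. We first represent nodes by singletons, as is customary (cf. [Thomas 1997]). A set $S$ is a singleton iff it is nonempty and no set splits it:

$$\text{sing}(S):=\neg(S=\emptyset)\wedge\neg\exists Z\,\big(\neg(S\subseteq Z)\wedge\neg(S\cap Z=\emptyset)\big).$$

Take a new set variable $S_x$ for each node variable $x$ of $\psi$, and replace

—$U(x)$ by $S_x\subseteq U$, where $U$ is a unary predicate or a set variable;

—$x=y$ by $S_x\subseteq S_y$;

—$R(x,y)$ by $\neg\forall u\,\forall v\,\big(R(u,v)\to\neg(S_x(u)\wedge S_y(v))\big)$;

—$\exists x\,(\cdots)$ by $\exists S_x\,(\text{sing}(S_x)\wedge\cdots)$.

The result is equivalent to $\psi$, and it is built from local formulae by conjunction, negation and existential set quantification. Existential local formulae are closed under all three operations. For quantification this is their definition, and for negation it is Lemma 4.3. For conjunction, rename the bound variables apart and use $\exists\bar Y\lambda\wedge\exists\bar Z\mu\equiv\exists\bar Y\,\exists\bar Z\,(\lambda\wedge\mu)$. □

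PROOF OF THEOREM 4.1. By (M1), a monadic datalog program $\mathcal P$ with query predicate $Q$ defines the same query as the MSO formula $\forall\bar P\,(\mathit{Rules}_{\mathcal P}\to Q(x))$. This is the folklore direction.

Conversely, let $\varphi(x)$ be an MSO formula. Lemma 4.4 yields a local formula $\lambda$ such that

$$\forall x\,\big(Z(x)\to\varphi(x)\big)\quad\equiv\quad\exists\bar Y\,\lambda(Z,\bar Y).$$

A node satisfies $\varphi$ iff it belongs to some set $Z$ for which the left-hand side holds. Apply Lemma 4.2 to $\lambda$ with no parameters, so that the colors encode the whole tuple $(Z,\bar Y)$. A node then satisfies $\varphi$ iff some solution gives it a color with first bit 1. Add the rule

$$Q(x)\leftarrow\mathit{Sol}_c(x)$$

for each such color $c$. The resulting local program defines the query $\varphi$, and Proposition 3.4 turns it into a monadic datalog program over $\tau$. Every step is an explicit syntactic construction, so both translations are effective. □

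Say that a program *accepts* a tree if its query selects the root. Applying the theorem to $\varphi\wedge\text{root}(x)$, for a sentence $\varphi$, gives the nontrivial half of the version for tree languages, which is also due to Gottlob and Koch.

COROLLARY 4.5. *A set of finite trees over $\tau$ is definable by an MSO sentence iff it is the set accepted by a monadic datalog program over $\tau$.*

### 4.3 Relationship to the Automata-Based Proof

The following table sets our proof against the automata-based proof of Section 1, with both taken from first principles. It omits the representation of nodes by singletons, which they share.

| Task | With automata | Here |
|---|---|---|
| Atomic formulae | automata over an enlarged alphabet | local constraints or their negations |
| Conjunction | product automaton | conjunction |
| Set quantifier | projection | one more quantifier |
| Negation | determinization, verified by induction on the tree | Lemma 4.2 and (M1) |
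| Information below a node | bottom-up rules, verified by a second induction | Lemma 4.2 |
| Information above a node | top-down rules, verified by a third induction | Lemma 4.2 |
| Unranked trees | binary encoding or unranked automata | two rows in Proposition 3.4 |

The three constructions that require an argument about trees have become one. The two passes merge because a branch may point upward as well as downward. Determinization is not needed because a negation only has to yield an existential formula, and any model of the program with empty output will serve as its witness.

REMARK 4.6. The saving is in the proof, and we claim none in the size of the output. For downward directions $d$, the sets $\{c\mid\mathit{Ext}_{d,c}(v)\text{ is derived}\}$ carry the same kind of information as the states of a subset automaton. Accordingly, Lemma 4.3 replaces $m$ quantified sets by $(|D|+1)\cdot2^m$ of them, and our translation is nonelementary, like the earlier ones. □

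## 5. SUMMARY AND CONCLUSIONS

We have proved the equivalence of monadic datalog and unary MSO queries over $\tau_{rk}$ and $\tau_{ur}$ from two facts: datalog solves local constraints on trees, and being a model of the solving program is again a local constraint.

The argument also shows where each feature of the signatures is used. Lemma 4.2 needs the edges to form a tree in which a node has at most one neighbor in each of finitely many directions. The predicates root, leaf and lastsibling are used only in Proposition 3.4, to make tests positive and, in particular, to detect a missing neighbor. Over unranked trees, the theorem is known to fail if any of these three is dropped [Frochaux and Schweikardt 2013].
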